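\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eqE}{=_{\cE}}
\newcommand{\pr}[1]{\langle #1\rangle}
\newcommand{\lst}{\mathit{list}}
\newcommand{\val}{\mathit{val}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\PiTwo}{\Pi_2^{\mathrm p}}
\newcommand{\ncoNP}{\#{\cdot}\mathrm{coNP}}

\title{The Complexity of Anti-Unification\\ Modulo Associativity and Commutativity}
\author{Claude}
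\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of anti-unification of two terms modulo
associativity (A), commutativity (C), and AC, for first-order terms with free
symbols and for higher-order patterns, when generalizations may repeat
variables. Deciding whether the least general generalization (lgg) is unique is
$\PiTwo$-complete, counting the lggs is $\ncoNP$-complete, recognizing one is
$\DP$-complete, and computing any one of them is complete for NP optimization
with polynomially bounded values. On problems that are promised to have a unique
lgg, the theories differ: the lgg can be computed in polynomial time modulo A,
whereas this is NP-hard modulo C and AC. For first-order terms with symbols of
arity at most two, a generalization of at least half the optimal height in the
subsumption order can be computed in polynomial time, and no larger constant is
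possible unless $\PP=\NP$.
\end{abstract}

\section{Introduction}

Anti-unification asks what two terms have in common. An answer is a
generalization, that is, a term of which both inputs are instances, and the
informative answers are the least general ones (lggs). For first-order terms the
lgg is unique~\cite{Plotkin,Reynolds}. The same holds for simply typed lambda
terms if the answer is required to be a higher-order pattern~\cite{Miller}, and
then it can be found in linear time~\cite{BKLV}. Once function symbols may be
associative or commutative, a problem can have many incomparable lggs.

Cerna and Kutsia~\cite{CK18,CK20} gave a complete algorithm for pattern
generalization modulo A, C, and AC, building on the first-order algorithm
of~\cite{AEEM}. Its search tree can be exponential, and its answers have to be
minimized afterwards. They therefore looked for conditions that make the lgg
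unique, and for fragments in which one good answer can be found greedily. Such an
answer is only guaranteed not to be strictly more general than the syntactic lgg.
Three questions remain. Can the problems with a unique lgg be recognized? Does
uniqueness make a problem easy? How good can a quickly computed answer be?

In the first part of this paper we classify the unrestricted problems. Uniqueness
is $\PiTwo$-complete. Hence, unless the polynomial hierarchy collapses, it is not
characterized by any condition in NP or coNP, and the lggs cannot be listed in
output-polynomial time even with a SAT oracle. Counting the lggs is
$\ncoNP$-complete and recognizing one is $\DP$-complete. Computing an arbitrary
lgg is complete for NP optimization problems with polynomially bounded values.
The upper bounds hold for higher-order patterns and any mixture of A, C, and AC
symbols on base types. The lower bounds need only two first-order terms with one
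equational and one free binary symbol. They hold for every nontrivial set of
\emph{balanced} identities in that equational symbol, i.e., identities in which
each variable occurs once on each side.

The second part concerns what can be done in polynomial time. Modulo A, an lgg
can be computed in time $n^{O(k)}$ for every problem that is promised to have at
most $k$ lggs, although the algorithm does not supply the matching substitutions.
Modulo C and AC, the task is NP-hard already for $k=1$. Finally, we measure the
quality of a first-order generalization by its height in the subsumption order.
For symbols of arity at most two, the best constant approximation ratio is
exactly $1/2$, unless $\PP=\NP$.

Matching modulo A, C, and AC is NP-complete~\cite{BKN}. This already makes the
computation of an lgg NP-hard, because $s$ is the only lgg of $s$ and $t$ whenever
$t$ is an instance of $s$. The corresponding connection for Angluin's descriptive
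patterns of words~\cite{Angluin} was studied by Fernau et al.~\cite{FMMS}. Our
algorithm for A follows their scheme of stepwise refinement, which goes back to
Shinohara, but it avoids solving general matching problems. For unordered goals,
Yernaux and Vanhoof~\cite{YV} maximize the size of a generalization in polynomial
time, and show that minimizing the number of variables among the largest
generalizations is NP-hard. Nantes-Sobrinho et al.~\cite{NSBK} give sufficient
criteria for uniqueness modulo C and AC, and propose unitary fragments as a route
to polynomial algorithms. Our results show that uniqueness alone does not suffice
in these two theories. See~\cite{Survey} for a survey of the area.

Section~\ref{sec:prelim} fixes the terminology and Section~\ref{sec:upper} proves
the upper bounds. Section~\ref{sec:tools} develops the constructions used in the
lower bounds. They are applied to uniqueness and counting in
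Section~\ref{sec:unique}, and to single lggs in Section~\ref{sec:one}.
Section~\ref{sec:few} treats problems with few lggs, and Section~\ref{sec:approx}
treats approximation.

\section{Preliminaries}\label{sec:prelim}

We use the setting of~\cite{CK18}. Terms are simply typed, are kept in
$\eta$-long $\beta$-normal form, and are identified up to $\alpha$-conversion.
Input terms may contain free variables. Types are written out, and $n$ denotes
the length of the input. Equational constants have a type
$\delta\to\delta\to\delta$, where $\delta$ is a base type. All other constants
are \emph{free}.

A \emph{standard theory} declares each equational constant to be associative,
commutative, or both. A \emph{balanced theory} is a nonempty set of identities
between terms built from one binary constant $f$ and variables, such that the two
sides of each identity are different and each of its variables occurs exactly
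once on each side. The theories A, C, and AC of one symbol are both standard and
balanced. We write $s\eqE t$ if $s$ can be turned into $t$ by applying axioms of
$\cE$ to subterms. Both kinds of theories preserve the number of occurrences of
every symbol. The \emph{flattened form} of a term collects nested applications of
an associative constant into one argument list. Occurrences are always counted in
the unflattened term.

A term is a \emph{pattern} if each free variable in it is applied to distinct
bound variables. The subterms $X(\vec x)$ of base type with $X$ free are its
\emph{holes}, and the head occurrences outside the holes are \emph{rigid}.
Applying a substitution $\sigma$ to a pattern replaces each hole $X(\vec x)$ by
the body of $X\sigma$, with the abstracted variables renamed to $\vec x$, and
changes nothing else.

We write $r\preceq t$ if $r\sigma\eqE t$ for some $\sigma$, called a
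\emph{matcher}. The strict part of $\preceq$ is $\prec$, and the induced
equivalence is $\simeq$. A \emph{generalization} of $s$ and $t$ is a pattern $r$
with $r\preceq s$ and $r\preceq t$. It is an \emph{lgg} if there is no
generalization $r'$ with $r\prec r'$. We say that $r$ is \emph{below} $r'$ if
$r\preceq r'$, and we always count lggs up to $\simeq$. We study four tasks.
\begin{description}
\item[Given:] Terms $s$ and $t$ of the same type.
\item[Uniqueness:] Decide whether they have exactly one lgg.
\item[Counting:] Compute the number of their lggs.
\item[Recognition:] Decide whether a further given pattern is an lgg.
\item[Search:] Compute some lgg.
\end{description}

We use the following known facts. Deciding
$\forall\vec x\,\exists\vec y\,\varphi$ for $\varphi$ in 3-CNF is
$\PiTwo$-complete~\cite{Stockmeyer}. Counting the assignments $\alpha$ for which
$\varphi(\alpha,\vec y)$ is unsatisfiable is complete for
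$\ncoNP$~\cite{DHK}, and this class equals $\#\PP^{\NP}$~\cite{HV}. The class
$\DP$ consists of the intersections of an NP set with a coNP set. Deciding
whether the first of two Boolean circuits is satisfiable and the second is not is
$\DP$-complete~\cite{PY}.

A \emph{bounded optimization problem} asks for a bit string $y$ of prescribed
polynomial length that maximizes $\val(y)$. Here $\val(y)$ is a natural number
that is computable in polynomial time from the instance and $y$, and is
polynomially bounded in the length of the instance (cf.~\cite{ChenToda}). Finding
a maximum clique is an example. Our reductions between counting problems and
between search problems take polynomial time, make one call, and are correct for
every admissible answer to that call.

\section{Upper Bounds for Higher-Order Patterns}\label{sec:upper}

For a pattern $r$, let $N(r)$ be the number of rigid head occurrences, $V(r)$ the
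number of distinct free variables, and $\mathit{Ar}(r)$ the sum of their arities.
The \emph{rank} of $r$ is $\kappa(r)=(N(r),-V(r),-\mathit{Ar}(r))$. Ranks are
compared lexicographically.

\begin{lemma}\label{lem:rank}
Let $\cE$ be standard or balanced.
\begin{enumerate}
\item Every generalization of $s$ and $t$ has length polynomial in $n$, up to the
names of its variables.
\item If $r\preceq r'$ are patterns, then $\kappa(r)\le\kappa(r')$. If the ranks
are equal, then $r\simeq r'$, and $r'$ arises from $r$, modulo $\cE$, by renaming
the free variables and permuting their arguments.
\end{enumerate}
\end{lemma}
\begin{proof}
The rigid heads and binders of $r$ survive in $r\sigma$, and each hole contributes
at least one head. So if $r\sigma\eqE s$, there are at most $n$ of each. A hole has
at most $n$ arguments, and their types occur in $s$. This proves~1.

Let $r\sigma\eqE r'$. Then $r\sigma$ is a pattern and $N(r)\le N(r')$. If
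$N(r)=N(r')$, then $\sigma$ sends each variable $X$ of $r$ to a term
$\lambda\vec x.Z(\vec z)$, where $\vec z$ consists of distinct members of $\vec x$.
Hence $V(r)\ge V(r')$. If these numbers are also equal, then $X\mapsto Z$ is a
bijection and $\mathit{Ar}(r)\ge\mathit{Ar}(r')$. If these are equal too, then
each $\vec z$ is a permutation of $\vec x$, and $\sigma$ is invertible.
\end{proof}

In particular, there are finitely many lggs, and every generalization is below
one of them.

\begin{theorem}\label{thm:upper}
For a standard theory, Uniqueness is in $\PiTwo$, Counting is in $\ncoNP$,
Recognition is in $\DP$, and Search reduces to a bounded optimization problem.
\end{theorem}
\begin{proof}
Equality modulo $\cE$ is decidable in polynomial time: use de Bruijn indices,
flatten, and sort the arguments of commutative constants from the leaves upwards.
The bodies of a matcher from a pattern $r$ to $t$ are, up to renaming, subterms of
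a term equal to $t$ modulo $\cE$. So $r\preceq t$ is in NP. By
Lemma~\ref{lem:rank}, all quantifiers below range over objects of polynomial
length.

The lgg is unique iff for all generalizations $r_1,r_2$, given with their
matchers, there is a generalization above both. This is a $\PiTwo$ condition.
A pattern $r$ is an lgg iff it is a generalization and there is no generalization
$r'$ with $r\preceq r'$ and $\kappa(r)<\kappa(r')$. This is a $\DP$ condition.
The number of lggs is the number of strings that encode an lgg and have no
predecessor, in the length-lexicographic order, that encodes an equivalent
pattern. This property is in $\PP^{\NP}$. Finally, a generalization of maximum
rank is an lgg, and ranks can be coded monotonically by polynomially bounded
positive integers. So it suffices to maximize the rank over all triples
consisting of a generalization and two matchers, giving other strings the
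value~$0$.
\end{proof}

\section{Towards Lower Bounds}\label{sec:tools}

In this section $\cE$ is balanced, and terms are first-order terms built from $f$,
a free binary constant $h$, and variables. Their generalizations are terms of the
same kind. A reduction to matching has to control the matchers of one term. We
have to control \emph{all} generalizations of two terms, and we now construct
pairs of terms for which this is possible.

The \emph{aliens} of a term are its maximal subterm occurrences whose head is
not $f$. An application of an axiom either takes place in an argument of an alien,
or rearranges the aliens without inspecting, copying, or deleting them. This gives
two facts.
\begin{description}
\item[(E1)] A variable is equal modulo $\cE$ only to itself, and
$h(u_1,u_2)\eqE v$ iff $v=h(v_1,v_2)$ with $u_1\eqE v_1$ and $u_2\eqE v_2$.
\item[(E2)] If $u\eqE v$, there is a bijection between their aliens under which
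corresponding aliens are equal modulo $\cE$. The equality $u\eqE v$ persists when
two corresponding aliens are replaced by the same term.
\end{description}

\subsection{Probes and Switches}

Every balanced theory can move either of two subterms to one position. The
argument is the one which shows that a nontrivial element of Thompson's group $V$
(see~\cite{CFP}) moves some dyadic interval off itself.

\begin{lemma}\label{lem:frame}
There are terms $K\eqE K'$, built from $f$ and without repeated variables, and a
position $w$ at which $K$ has a variable $z_1$ and $K'$ has a different variable
$z_2$.
\end{lemma}
\begin{proof}
Take an axiom $l\approx l'$. Following an infinite path $\xi\in\{1,2\}^\omega$ in
$l$, we reach a variable $x$ and are left with a suffix $\eta$ of $\xi$. In $l'$
we obtain $x'$ and $\eta'$ in the same way. The map $\xi\mapsto x$ determines the
position of each variable in $l$. As $l\ne l'$, some $\xi$ has $x\ne x'$. Let $w$
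be a prefix of $\xi$ that passes through both of these variable positions, and let
$u$ and $u'$ be the corresponding prefixes of $\eta$ and $\eta'$. Substitute for
$x$ and $x'$ terms built from $f$ and distinct fresh variables that have a variable
at $u$ and at $u'$, respectively. The resulting instances of $l$ and $l'$ are as
required.
\end{proof}

A \emph{blank}, written $\bullet$, is a variable that occurs nowhere else. Each
occurrence of $\bullet$ denotes a new blank, and each copy of a term receives its
own blanks.

\begin{definition}[List, probe, switch]
Let $\lst(u_1,\ldots,u_m)=h(u_1,h(u_2,\ldots h(u_m,\bullet)\ldots))$. Let $p$ be
the smallest term built from $f$ and distinct variables that has a variable
at~$w$. The \emph{probe} $\pr u$ is obtained from $p$ by putting $h(u,\bullet)$
at $w$ and blanks at the other leaves. The \emph{switch} $[v_1,v_2]$ is obtained
from $K$ by putting $h(v_1,\bullet)$ for $z_1$, $h(v_2,\bullet)$ for $z_2$, and
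blanks for the other variables.
\end{definition}

\begin{example}\label{ex:frames}
For C and AC we use
\[\pr u=f(h(u,\bullet),\bullet),\qquad [v_1,v_2]=f(h(v_1,\bullet),h(v_2,\bullet)).\]
For A we can use, in flattened form,
\[\pr u=f(\bullet,h(u,\bullet),\bullet),\qquad
  [v_1,v_2]=f(\bullet,h(v_1,\bullet),h(v_2,\bullet),\bullet).\]
\end{example}

We write $\pr u^d$ for $d$ nested probes around $u$. For $1\le m\le 2^d$, we write
$[v_1,\ldots,v_m]_d$ for a complete binary tree of switches of depth $d$ whose
branches end in $v_1,\ldots,v_m$, with $v_m$ repeated as necessary.

\begin{lemma}\label{lem:probe}
A substitution $\sigma$ for the variables of $u$ extends to a matcher from $\pr u$
to $[v_1,v_2]$ iff $u\sigma\eqE v_1$ or $u\sigma\eqE v_2$. It extends to a matcher
from $\pr u$ to $\pr v$ iff $u\sigma\eqE v$.
\end{lemma}
\begin{proof}
An instance of $\pr u$ has an alien of the form $h(u\sigma,\cdot)$, so the
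conditions are necessary by (E2) and (E1). They are sufficient because $K$, $K'$,
and $p$ are syntactic instances of $p$, and blanks can be instantiated freely.
\end{proof}

The next lemma says that where a probe meets a switch, every generalization can be
refined to one that commits to a branch.

\begin{lemma}[Opening]\label{lem:open}
Let $r\sigma\eqE s$ and $r\vartheta\eqE t$. Let $r_0$ be a subterm occurrence in
$r$ with $r_0\sigma\eqE\pr u$ and $r_0\vartheta\eqE[v_1,v_2]$, where each blank of
$\pr u$ occurs only once in $s$. Then $r_0$ can be replaced by a probe $\pr{r_1}$
so that the resulting term $r'$ satisfies
\[r\preceq r',\quad r'\sigma'\eqE s,\quad r'\vartheta'\eqE t,\quad
  r_1\sigma'\eqE u,\quad r_1\vartheta'\eqE v_i\]
for some $i$ and some $\sigma',\vartheta'$ that agree with $\sigma,\vartheta$ on
the variables occurring outside $r_0$.
\end{lemma}
\begin{proof}
Call a variable \emph{outer} if it is an alien of $r_0$. Every alien of $\pr u$
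contains a blank. So if $z$ is outer, then $z\sigma$ contains a blank, and $z$
occurs only once in $r$. By (E2), $r_0\sigma$ has exactly one alien with head $h$,
and its other aliens are blanks. There are two cases.

Suppose that this alien is the instance of an alien $h(r_1,e)$ of $r_0$. Then
$r_1\sigma\eqE u$. Also $e\sigma$ is a blank, so $e$ is a variable that occurs only
once in $r$. Applying (E2) to $r_0\vartheta$ gives $r_1\vartheta\eqE v_i$ for
some~$i$.

Otherwise the alien lies in $z\sigma$ for an outer $z$. Take fresh variables $r_1$
and $e$, and put $r_1\sigma'=u$ and $r_1\vartheta'=v_1$.

For each outer $z$, obtain $z\tau$ from $z\sigma$ by replacing the aliens that are
blanks by new blanks and, in the second case, the alien with head $h$ by
$h(r_1,e)$. By (E2), $r_0\tau\eqE\pr{r_1}$, where $e$ serves as one of the blanks.
Since $\tau$ changes nothing outside $r_0$, we have $r\preceq r'$. Define $\sigma'$
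and $\vartheta'$ on the blanks of the new probe by Lemma~\ref{lem:probe}, and let
them agree with $\sigma$ and $\vartheta$ on all remaining variables.
\end{proof}

\subsection{Networks}

\begin{definition}[Network]
A \emph{network} consists of $m\ge1$ \emph{sites}. Site $j$ has a \emph{scope}
$\vec x_j$, which is a tuple of variables, and a nonempty \emph{table} of
\emph{rows}, which are tuples of \emph{values} of the same length as $\vec x_j$.
In terms, values are represented by further variables. Fix $d\ge 1$ such that no
table has more than $2^d$ rows. If site $j$ has the rows $\vec v_1,\vec v_2,\ldots$,
let $T_j=[\lst(\vec v_1),\lst(\vec v_2),\ldots]_d$. The terms of the network are
\[P=\lst\bigl(\pr{\lst(\vec x_1)}^d,\ldots,\pr{\lst(\vec x_m)}^d\bigr),\qquad
  T=\lst(T_1,\ldots,T_m).\]
The positions of the scope variables in $P$ are its \emph{entries}. A
\emph{filling} is obtained from $P$ by putting arbitrary variables, other than its
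blanks, at the entries. A \emph{selection} $\rho$ picks one row at each site. The
filling $P_\rho$ has the variable $x^v$ at each entry where the scope has $x$ and
the selected row has $v$.
\end{definition}

\begin{proposition}\label{prop:net}
Let $Q$ and $Q'$ be fillings.
\begin{enumerate}
\item $Q\preceq Q'$ iff any two entries that carry the same variable in $Q$ do so
in $Q'$.
\item $Q\preceq T$ iff some assignment of values to the entry variables of $Q$
turns each of its scopes into a row of the corresponding table.
\item Each $P_\rho$ generalizes $P$ and $T$, and every generalization of $P$ and
$T$ is below some $P_\rho$.
\end{enumerate}
\end{proposition}
\begin{proof}
Statements 1 and 2 follow from (E1) and Lemma~\ref{lem:probe}. They show that
$P_\rho$ is a generalization, by $x^v\mapsto x$ and $x^v\mapsto v$.

Let $r\sigma\eqE P$ and $r\vartheta\eqE T$. We refine $r$ from the root downwards,
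updating the matchers. At each step we have a subterm $r_0$ whose instances are,
modulo $\cE$, a subterm of $P$ and a corresponding subterm of $T$. If these are a
probe and a switch, we apply Lemma~\ref{lem:open} and continue with $r_1$. If they
are nonempty lists, then by (E1) $r_0$ has head $h$ or is a variable. In the latter
case it occurs only once, since a list contains a blank, and we replace it by
$h(y_1,y_2)$ with fresh $y_1,y_2$. We then continue with both arguments. If
$r_0\sigma$ is a variable, so is $r_0$, and we stop.

The result is $P$ with some variables at its leaves, and the branches taken in the
switches form a selection $\rho$. A variable at the place of a blank occurs only
once. For a variable $z$ at an entry, $x=z\sigma$ is the scope variable and
$v=z\vartheta$ is the selected value at that entry. Thus $z\mapsto x^v$ is well
defined and extends to a matcher to $P_\rho$.
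\end{proof}

\begin{remark}\label{rem:signature}
Two changes to the inputs leave the ordered set of generalizations intact. First,
their variables can be replaced by free constants, using disjoint sets for the two
terms, since a generalization contains only constants common to both. So our lower
bounds hold for ground terms. Second, we can turn $h$ into a bound variable,
replacing each variable $x$ by $x(h)$ and prefixing both terms with $\lambda h$.
Every hole of a generalization is then instantiated to a term that contains $h$,
and so has the form $X(h)$. Hence the lower bounds of
Sections~\ref{sec:unique}--\ref{sec:few} hold for lambda terms whose only constant
is~$f$.
\end{remark}

\section{Uniqueness and Counting}\label{sec:unique}

We show that the counterexamples to an arbitrary $\forall\exists$ formula, together
with one extra element, can be realized as the lggs of two terms.

\begin{theorem}\label{thm:realize}
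Let $\cE$ be balanced. From a 3-CNF $\varphi(x_1,\ldots,x_\ell,\vec y)$ one can
construct in polynomial time two first-order terms over $f$ and $h$ whose number of
lggs is
\[1+\bigl|\{\alpha\in\{0,1\}^\ell\mid\varphi(\alpha,\vec y)\text{ is unsatisfiable}\}\bigr|.\]
\end{theorem}
\begin{proof}
We may assume that $\varphi$ has a clause and that no clause is empty. We use two
networks with $d=3$ and the same scopes, hence the same term $P$. Their second
terms are called $T$ and $R$. There is a site for each $x_i$ and for each clause,
the $a_i$ are new variables, and the values are $0$, $1$, and $*$.
\begin{center}
\begin{tabular}{llll}
site & scope & rows in $T$ & rows in $R$\\ \hline
$x_i$ & $(a_i,a_i,a_i,x_i)$ & $(0,0,1,*),\ (0,1,1,*)$ & $(0,0,1,0),\ (0,1,1,1)$\\
clause & its variables & $(*,\ldots,*)$ & its satisfying assignments
\end{tabular}
\end{center}
The selections for $T$ correspond to the vectors $\alpha\in\{0,1\}^\ell$. In the
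filling $P_\alpha$, the scope of the site $x_i$ is
$(a_i^0,a_i^{\alpha_i},a_i^1,x_i^*)$, and the variables in the clause scopes all
carry the superscript~$*$. We compare these fillings with each other and with~$R$.

By Proposition~\ref{prop:net}(1), the $P_\alpha$ are pairwise incomparable. Also
$R\not\preceq P_\alpha$, because $R$ has more occurrences of $h$. An assignment that
turns $(a_i^0,a_i^{\alpha_i},a_i^1,x_i^*)$ into a row of $R$ must send $a_i^0$ to
$0$ and $a_i^1$ to $1$, and hence $x_i^*$ to $\alpha_i$. So
Proposition~\ref{prop:net}(2) gives
\begin{equation}\label{eq:sat}
P_\alpha\preceq R\quad\text{iff}\quad\varphi(\alpha,\vec y)\text{ is satisfiable.}
\end{equation}

It remains to make $R$ compete with the $P_\alpha$ in one problem. Let
\[s=[\pr R,\pr P],\qquad t=\pr{[R,T]}.\]
By Lemma~\ref{lem:probe}, $\pr R^2$ and all $\pr{P_\alpha}^2$ generalize $s$ and
$t$. Conversely, let $r$ be a generalization. Lemma~\ref{lem:open}, with the roles
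of the inputs exchanged, gives $r\preceq\pr{r_1}$, where $r_1$ generalizes $[R,T]$
and one of $\pr R,\pr P$. A second application gives $r_1\preceq\pr{r_2}$, where
$r_2$ generalizes one of $R,P$ and one of $R,T$. Thus either $r_2\preceq R$, or
$r_2$ generalizes $P$ and $T$. In the latter case $r_2\preceq P_\alpha$ for some
$\alpha$, by Proposition~\ref{prop:net}(3).

By Lemma~\ref{lem:probe}, $\pr u\preceq\pr v$ iff $u\preceq v$. Hence the lggs are
the terms $\pr u^2$ with $u$ maximal among $R$ and the $P_\alpha$.
By~\eqref{eq:sat}, these $u$ are $R$ and the $P_\alpha$ for which
$\varphi(\alpha,\vec y)$ is unsatisfiable.
\end{proof}

Together with Theorem~\ref{thm:upper} and Remark~\ref{rem:signature}, this yields
the following result.

\begin{theorem}\label{thm:unique}
For every balanced theory, Uniqueness is $\PiTwo$-hard and Counting is
$\ncoNP$-hard, already for first-order terms over $f$ and $h$. For every standard
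theory with at least one equational constant, the two problems are complete for
these classes.
\end{theorem}

\begin{corollary}
Let $\cE$ be balanced. Unless $\PiTwo=\PP^{\NP}$, no algorithm lists one
representative of each lgg in time polynomial in the input and the output, even
with an NP oracle.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:rank}, such an algorithm would stop within a fixed polynomial
time bound whenever the lgg is unique. Running it for that long would decide
Uniqueness.
\end{proof}

\section{Computing a Single Generalization}\label{sec:one}

In the preceding construction one lgg, namely $\pr R^2$, is known in advance. For
Search we need terms \emph{all} of whose lggs carry useful information.

Let $C_1,\ldots,C_m$ be circuits of binary NAND gates. They share the inputs
$y=(y_1,\ldots,y_\ell)$, but have no gate or wire in common. The output wire of each
circuit leads to a \emph{sink}. We assume that every input is used and that every
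gate has a path to the sink of its circuit. Put $S(y)=\{j\mid C_j(y)=1\}$.

Form a network with $d=4$ and values $0,1,*$. Its sites are the inputs, gates, and
sinks. The scope of a site lists the incident wires, so each wire occurs exactly
twice. The tables are as follows.
\begin{itemize}
\item An input puts $0$ on all its wires or $1$ on all its wires.
\item A gate allows any values on its two incoming wires. On all outgoing wires it
puts $*$ if one of these values is $*$, and their NAND otherwise.
\item A sink allows $1$ and $*$.
\end{itemize}
A selection \emph{cuts} a wire if it gives different values to its two ends. The set
of these wires is its \emph{cut set}. The value $*$ ensures that one cut, wherever it
is placed, satisfies a circuit. It plays a role similar to that of the minimally
unsatisfiable formulas in~\cite{PW}.

\begin{lemma}\label{lem:cuts}
Let $\cE$ be balanced. The lggs of $P$ and $T$ are the $P_\rho$ whose cut set is
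minimal under inclusion. A set of wires is a minimal cut set iff, for some $y$ with
$S(y)$ maximal under inclusion, it consists of one wire from each $C_j$ with
$j\notin S(y)$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:net}(1), $P_\rho\preceq P_{\rho'}$ iff every wire cut by
$\rho'$ is cut by $\rho$. So the first statement follows from
Proposition~\ref{prop:net}(3). The second rests on two observations.

(i) A selection that gives the inputs the values $y$ cuts a wire in each $C_j$ with
$j\notin S(y)$. Indeed, in a circuit without cuts all wires carry their correct
Boolean values, and the sink does not allow~$0$.

(ii) For every $y$ and every choice of one wire from each $C_j$ with $j\notin S(y)$,
some selection cuts exactly the chosen wires. Evaluate the circuits on $y$, but let
the receiving end of each chosen wire take the value~$*$. Its sending end has a
Boolean value, so it is cut, and $*$ propagates to the sink.

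Let $Z$ be a minimal cut set, of a selection with inputs $y$, and let
$S(y')\supseteq S(y)$. By~(i) we can choose a wire of $Z$ in each $C_j$ with
$j\notin S(y')$. By~(ii) these wires form a cut set, which must be all of $Z$. So $Z$
has the stated form, and $S(y')=S(y)$ by~(i).

Conversely, a set $Z$ of the stated form is a cut set by~(ii). Suppose that a
selection with inputs $y'$ has a cut set $Z'\subseteq Z$. Then $S(y')\supseteq S(y)$
by~(i). So $S(y')=S(y)$, and (i) gives $Z'=Z$.
\end{proof}

\begin{theorem}\label{thm:search}
For every balanced theory, Recognition is $\DP$-hard and every bounded optimization
problem reduces to Search, already for first-order terms over $f$ and $h$. For every
standard theory with at least one equational constant, Recognition is
$\DP$-complete and Search is complete for bounded optimization.
\end{theorem}
\begin{proof}
Take circuits $C_1$ and $C_2$ on disjoint inputs. Obtain $r$ from $P$ by giving
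different names to the two occurrences of the output wire of $C_2$. By
Lemma~\ref{lem:cuts} and Proposition~\ref{prop:net}(1), $r$ is an lgg iff $\{1\}$ is
a maximal set of the form $S(y)$. This holds iff $C_1$ is satisfiable and $C_2$ is
not.

Now take an instance of a bounded optimization problem, with
$\val:\{0,1\}^\ell\to\{0,\ldots,q\}$ and $\ell\ge1$. For $0\le c\le q$,
$1\le i\le\ell$, and $b\in\{0,1\}$, construct a circuit with
\[C_{c,i,b}(y)=1\quad\text{iff}\quad
  \val(y)>c,\ \text{ or }\ \val(y)=c\text{ and }y_i=b.\]
If $\val(y)<\val(y')$, then $S(y)\subsetneq S(y')$. So $S(y)$ is maximal only if $y$
is optimal. Moreover, $y$ can be read from the triples in $S(y)$ with the largest
first component.

Let $r$ be any lgg. By Lemmas~\ref{lem:cuts} and~\ref{lem:rank}, it is equal modulo
$\cE$ to a renaming of some $P_\rho$ with a minimal cut set. By (E1) and (E2), we find
its entries by traversing the lists and entering, in each probe, the only alien with
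head $h$. Comparing the entries reveals the cut set. The circuits without a cut form
a maximal $S(y)$, which gives an optimal~$y$.

The completeness statements follow by Theorem~\ref{thm:upper} and
Remark~\ref{rem:signature}.
\end{proof}

Thus the minimization phase of~\cite{AEEM,CK18} cannot be avoided by choosing better
rules, as long as derivations remain short and easy to check.

\begin{corollary}
Let $\cE$ be balanced. If a nondeterministic polynomial-time algorithm has an output
on some branch for every input, and all its outputs are lggs, then $\NP=\coNP$.
\end{corollary}
\begin{proof}
For the network of a single circuit, a branch whose output has a cut wire certifies
that the circuit is unsatisfiable.
\end{proof}

\begin{remark}
Search modulo AC remains NP-hard when the arguments of each AC symbol have pairwise
distinct heads, as in the total $(1,l)$-distinct problems of~\cite{CK18}. Given a
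cubic graph, let $s$ list the terms $f(x_e,x_{e'},x_{e''})$ formed by the edges at
each vertex, and let $t$ list as many copies of $f(a,b,c)$. The graph is
3-edge-colourable iff $s\preceq t$. This holds iff an arbitrary lgg has the same rank
as $s$, and it is NP-hard to decide~\cite{Holyer}.
\end{remark}

\section{Special Fragments: Problems with Few Solutions}\label{sec:few}

We now assume that the input is promised to have few lggs. The algorithms do not have
to check this promise.

\subsection{Associative Case}

In this subsection $\cE$ is a standard theory without commutative constants, and the
inputs are arbitrary lambda terms. Two terms are equal modulo $\cE$ iff their
flattened forms coincide. The following lemma adapts the usual matching algorithm for
word patterns with few repeated variables.

\begin{lemma}\label{lem:amatch}
Let the pattern $r$ and the term $s$ have length at most $n$. For each variable of $r$
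one can list in polynomial time $O(n^2)$ terms that include, modulo $\cE$, its value
under every matcher to $s$. If $r$ has at most $c$ repeated variables, then
$r\preceq s$ can be decided in time $n^{O(c+1)}$.
\end{lemma}
\begin{proof}
Flatten both terms and name bound variables by their nesting depth. A \emph{segment}
of $s$ is a subterm of base type, or a term $f(s_i,\ldots,s_j)$ formed from consecutive
arguments of an associative constant $f$. There are $O(n^2)$ segments. A matcher sends
each hole to a segment, and this determines the value of its variable.

Try all values for the repeated variables, and treat the free variables of $s$ as
constants. The remaining holes have distinct variables, so they can be matched
independently. A hole $X(\vec x)$ matches a segment of its type iff $\vec x$ includes
all variables that occur in the segment and are bound outside it. Terms with the same
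non-associative head are compared argument by argument. For an associative head, the
argument sequence of the segment must be split into consecutive nonempty blocks, one
for each argument of the pattern. Dynamic programming over subterms, segments, and
prefixes of argument sequences decides all this in polynomial time.
\end{proof}

\begin{theorem}\label{thm:assoc}
Let $\cE$ be a standard theory without commutative constants. There is an algorithm
that, given $k\ge1$ and lambda terms $s$ and $t$, runs in time $n^{O(k)}$ and returns
an lgg whenever $s$ and $t$ have at most $k$ lggs.
\end{theorem}
\begin{proof}
\emph{The rigid part.} Start with $\lambda\vec x.X(\vec x)$. As long as it is possible
to do so and still have a generalization, replace some hole $X(\vec x)$ by
\[g(\lambda\vec y_1.Y_1(\vec x,\vec y_1),\ldots,\lambda\vec y_m.Y_m(\vec x,\vec y_m)),\]
where $g$ is a constant of $s$ or a member of $\vec x$, and the $Y_i$ are fresh. No
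variable is repeated, so each test takes polynomial time by Lemma~\ref{lem:amatch}.
After at most $n$ steps we reach a pattern $r_0$. Its holes have distinct variables,
each applied to all bound variables in scope.

Let $\cS$ be the set of patterns whose flattened form differs from that of $r_0$ only
in the holes. All of them are above $r_0$. Conversely, every generalization $r'$ above
$r_0$ is in $\cS$: if a matcher from $r_0$ to $r'$ gave some hole a rigid head $g$,
another step with $g$ would have been possible.

\emph{A local test.} For $r\in\cS$ and a set $I$ of holes, let $r|_I$ keep the holes in
$I$ and have elsewhere the holes of $r_0$, with fresh variables. Then
$r|_I\preceq r|_J\preceq r$ for $I\subseteq J$. A matcher between members of $\cS$ adds
no rigid head. As there is no commutativity, it therefore sends the $i$th hole to the
$i$th hole. Each hole thus prescribes the value of its variable, and two holes with the
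same variable must prescribe the same value. Hence, for $r,r'\in\cS$,
\begin{equation}\label{eq:pair}
r\preceq r'\quad\text{iff}\quad r|_I\preceq r'\text{ for all $I$ with }|I|\le2.
\end{equation}
If there are at most $k$ lggs, it follows that for $r\in\cS$,
\begin{equation}\label{eq:helly}
r\text{ is a generalization}\quad\text{iff}\quad
r|_I\text{ is a generalization for all $I$ with }|I|\le2k.
\end{equation}
The implication from left to right is clear. Suppose that $r$ is not a generalization.
Then it is below no lgg. By~\eqref{eq:pair}, for each of the at most $k$ lggs $u$ in
$\cS$ there is a set $I_u$ with $|I_u|\le2$ and $r|_{I_u}\not\preceq u$. Let $I$ be the
union of these sets. If $r|_I$ were a generalization, it would be below an lgg $u$. This
$u$ is above $r_0$, so it is in $\cS$, and $r|_{I_u}\preceq r|_I\preceq u$ is a
contradiction. This proves~\eqref{eq:helly}. By Lemma~\ref{lem:amatch}, its right-hand
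side can be tested in time $n^{O(k)}$.

\emph{The holes.} Starting from $r_0$, apply the following steps as long as the result
passes this test. Try (M) only if no step (D) succeeds.
\begin{description}
\item[(D)] Delete one argument of a variable in all its occurrences.
\item[(M)] For distinct variables $X$ and $Y$, substitute $\lambda\vec y.X(\vec y\pi)$
for $Y$, where $\pi$ is a permutation for which this is well typed.
\end{description}
Each step raises the rank, so there are polynomially many steps. Suppose that the
current pattern $r$ is not an lgg, and let $r\tau\eqE r'$ for a generalization $r'$ with
$r\prec r'$. Since $r'\in\cS$, each $X\tau$ has the form $\lambda\vec x.Z(\vec z)$. As
$\tau$ is not invertible, either some $\vec z$ omits a member of $\vec x$, or all the
$\vec z$ are permutations and two variables have the same $Z$. Accordingly, a step (D) or
(M) leads to a pattern below $r'$. So the process stops only at an lgg.

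It remains to avoid trying all permutations in (M). Suppose that no step (D) succeeds on
$r$, and that (M) succeeds with $X$, $Y$, and $\pi$. Then $r$ has matchers $\sigma$ to $s$
and $\vartheta$ to $t$ under which the body of the value of $Y$ is that of $X$ renamed
by~$\pi$. Every abstracted variable of $X$ occurs in the body of $X\sigma$ or of
$X\vartheta$, since otherwise (D) would succeed. Therefore $\pi$ can be read off by
comparing $X\sigma$ with $Y\sigma$ and $X\vartheta$ with $Y\vartheta$, position by
position in flattened form. By Lemma~\ref{lem:amatch} there are polynomially many
candidates for these four values. We test only the permutations they yield.
\end{proof}

The algorithm does not return matchers, and unless $\PP=\NP$ no polynomial algorithm can
do so, even for $k=1$. For the network of one satisfiable circuit, $P$ is the unique lgg,
and a matcher from $P$ to $T$ contains a satisfying assignment.

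\subsection{Commutative and Associative-Commutative Cases}

Commutativity invalidates~\eqref{eq:pair}. We exploit this by constructing a term so
symmetric that all ways of cutting one wire give equivalent results.

\begin{theorem}\label{thm:comm}
Modulo C and modulo AC, Search is NP-hard for first-order terms over $f$ and $h$ that are
promised to have a unique lgg.
\end{theorem}
\begin{proof}
Given a 3-CNF, take a new variable $z$, add $\neg z$ to each clause, and add the clause
$z$. The resulting formula $\varphi$ is satisfiable iff the original one is, and the
all-zero assignment violates only the clause $z$. Adding tautologies and unused variables,
we may assume that there are $m=2^q\ge2$ clauses and $m$ variables, both numbered from~$0$.

Take a left site for each clause $i$, a right site for each variable $j$, and a wire
$x_{ij}$ between \emph{every} such pair. This wire has its own values $v_{ij}^0$ and
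$v_{ij}^1$. A left site has a row for each satisfying assignment of the variables of its
clause. A right site has a row for each truth value of its variable. If the variable $j$
occurs in the clause $i$ and a row assigns it $b$, the row gives $x_{ij}$ the value
$v_{ij}^b$. If it does not occur, the value is $v_{ij}^0$. Some selection cuts no wire iff
$\varphi$ is satisfiable. In any case, some selection cuts exactly one wire.

This time we arrange sites and scopes in switches instead of lists:
\begin{gather*}
P=\lst\bigl([L_0,\ldots,L_{m-1}]_q,\ [R_0,\ldots,R_{m-1}]_q\bigr),\\
L_i=\pr{[x_{i0},\ldots,x_{i,m-1}]_q}^4,\qquad
R_j=\pr{[x_{0j},\ldots,x_{m-1,j}]_q}^4.
\end{gather*}
Obtain $T$ by replacing each $L_i$ and $R_j$ by $[u_1,u_2,\ldots]_4$, where
$u_1,u_2,\ldots$ are the rows of the site, each written in the form $[\ldots]_q$.

Let $P^{ij}$ be $P$ with one occurrence of $x_{ij}$ replaced by a fresh variable. For the
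switches of Example~\ref{ex:frames}, exchanging the two branches gives an equal term
modulo $\cE$, up to the names of blanks. Bitwise addition of a fixed number to the indices
in $[\ldots]_q$ is a composition of such exchanges. So, for all $a$ and $b$, the renaming
$x_{ij}\mapsto x_{i\oplus a,\,j\oplus b}$ extends to a renaming that preserves $P$ modulo
$\cE$. Consequently all $P^{ij}$ are equivalent.

If $\varphi$ is satisfiable, then $P\preceq T$ by Lemma~\ref{lem:probe}, and $P$ is the
unique lgg. Suppose that $\varphi$ is unsatisfiable. The selection with one cut shows that
$P^{00}$ is a generalization. We claim that every generalization $r$ is below it. Let
$r\sigma\eqE P$ and $r\vartheta\eqE T$. Every subterm of $r\sigma$ other than a variable
contains a blank, so $\sigma$ sends the repeated variables of $r$ to wires. If some
$x_{ij}$ is not the value of a repeated variable, its occurrences in $r\sigma$ lie in
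values of variables that occur once. Renaming one of these occurrences shows that
$r\preceq P^{ij}\simeq P^{00}$.

Otherwise, for all $i$ and $j$, both occurrences of $x_{ij}$ come from one variable
$z_{ij}$ of $r$. Each $h$ in $P$ lies above a wire, so $r$ contains all occurrences of $h$,
nested as in $P$. By (E1) and (E2), $\vartheta$ maps them injectively and level by level to
occurrences of $h$ in $T$. Inside the outer list, the first $q$ levels give a permutation
$\pi$ of the left sites and a permutation $\pi'$ of the right sites. The next four levels
select one row at each site of $T$. The last $q$ levels send the variables $z_{ij}$ to
entries of the selected rows. Thus $z_{ij}\vartheta$ occurs both in the row selected at
$\pi(i)$ and in the row selected at $\pi'(j)$. These rows can share only a value of the
wire that joins the two sites. So the selection cuts no wire, which is a contradiction.

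In both cases the lgg is unique. By Lemma~\ref{lem:rank}, its number of variables tells
whether it is $P$ or $P^{00}$.
\end{proof}

\section{Optimality and Approximation}\label{sec:approx}

To compare greedy answers with the best possible ones, we need a numerical measure. For a
first-order term $r$, let $|r|$ be the number of occurrences of function symbols and
variables. Following Reynolds~\cite{Reynolds}, put $\mu(r)=|r|-V(r)$.

This number depends only on the place of $r$ in the subsumption order. Up to renaming, an
instantiation is a sequence of steps that identify two variables or replace a variable by
$g(Y_1,\ldots,Y_m)$ with fresh $Y_i$. Each step raises $\mu$. If we build $r$ from a
variable by introducing its function symbols one at a time and identifying variables
afterwards, each step raises $\mu$ by exactly one. As our axioms preserve $\mu$, it is the
length of a longest $\prec$-chain from a variable to $r$. We call it the \emph{height}
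of~$r$.

\begin{theorem}\label{thm:approx}
Consider first-order terms whose function symbols have arity at most two before
flattening.
\begin{enumerate}
\item For every standard theory, a generalization of at least half the maximum height can
be computed in polynomial time.
\item For every balanced theory and every $\varepsilon>0$, it is NP-hard to compute a
generalization of at least $1/2+\varepsilon$ times the maximum height, already for terms
over $f$ and $h$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. A term $r$ has at most $N(r)+1$ variable occurrences, so $N(r)\le\mu(r)\le2N(r)$. It
therefore suffices to maximize $N$, and for this we need no repeated variables. We use
standard dynamic programming, with weighted matchings for unordered arguments as
in~\cite{YV}.

For subterms $u$ and $v$ of the flattened inputs, let $B(u,v)$ be the maximum of $N$ over
their generalizations. It is $0$ unless they have the same function symbol as head. For a
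free head, it is $1$ plus the sum of $B$ over corresponding arguments. For a commutative
head, we take the better of the two pairings. For an associative head, we split both
argument sequences into the same number $c\ge2$ of consecutive nonempty blocks, and maximize
$c-1$ plus the sum of $B$ over those pairs of corresponding blocks that are both singletons.
The other pairs are generalized by variables. This maximum is computed over pairs of
prefixes. For an AC head the blocks need not be consecutive. If the numbers of arguments are
$a\le b$, there are at most $a$ blocks, and at most $a-1$ singleton pairs when $a<b$. So the
optimum is $a-1$ plus the largest $B$-weight of a matching between the arguments, with $a$
edges if $a=b$ and with $a-1$ edges otherwise.

2. We use the hardness of label cover~\cite{ALMSS,Raz} in the following form
(see~\cite{Feige}). For each $\gamma>0$ there are finite sets $\Lambda,\Lambda'$ such that
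the following is NP-hard. We are given a bipartite graph with sides $U$ and $W$, in which all
vertices of $W$ have the same positive degree, and maps $\pi_e:\Lambda\to\Lambda'$ on its
edges. A labeling satisfies $e$ if $\pi_e$ sends the label of its end in $U$ to the label of
its end in $W$. We have to distinguish instances in which all edges can be satisfied from
those in which at most a fraction $\gamma$ can be.

Fix an integer $D\ge2$ and let $\gamma=D^{-2}$. Form a network whose sites are the vertices
in $U$. For each vertex in $W$ and each tuple $(e_1,\ldots,e_D)$ of edges at this vertex,
with repetitions allowed, introduce $c$ variables. Each of them gets, for every $i$, one entry
in the scope of the end of $e_i$ in $U$. A site has one row for each label $a\in\Lambda$, with
the value $\pi_e(a)$ at the entries that come from $e$. Selections thus correspond to
labelings of $U$.

Let $M$ be the number of entries. Since $\Lambda$ is fixed, $N(P)=M+O(|U|)$, and a polynomially
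bounded $c$ ensures that $M\le N(P)\le(1+1/D)M$. There are $M/D$ scope variables. If $x$
receives $\nu_\rho(x)$ different values under $\rho$, then
\[\mu(P_\rho)=N(P)+\sum_x\bigl(D-\nu_\rho(x)\bigr).\]
If all edges can be satisfied, some $\rho$ has $\nu_\rho(x)=1$ for all $x$, so that
$\mu(P_\rho)\ge(2-1/D)M$.

In the other case, fix a labeling of $U$. Two independent random edges at a random vertex of
$W$ yield the same value with probability at most $\gamma$. Otherwise, labeling each vertex of
$W$ by the value of a random incident edge would satisfy more than a fraction $\gamma$ of the
edges in expectation. The number $D-\nu_\rho(x)$ is at most the number of pairs of entries of
$x$ with equal values, so its average over $x$ is at most $\binom D2\gamma\le1$. Hence
$\mu(P_\rho)\le(1+2/D)M$ for all $\rho$. By Proposition~\ref{prop:net}(3), this bound holds for
all generalizations.

For large $D$ we have $(1/2+\varepsilon)(2-1/D)>1+2/D$, so an algorithm with the stated
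guarantee would distinguish the two cases.
\end{proof}

\section{Conclusion}

Uniqueness, counting, recognition, and search have the same complexity modulo A, C, and AC, and
passing from first-order terms with free symbols to higher-order patterns does not increase it.
The lower bounds come from the ability to move either of two subterms to one position, which
every nontrivial balanced identity in one binary symbol provides. The theories differ when the
lgg is promised to be unique: this promise gives a polynomial algorithm for A, but not for C or
AC unless $\PP=\NP$. For first-order terms with at most binary symbols, the best constant
guarantee on the height is attained by an algorithm that never identifies two variables.

Our first-order lower bounds use a free binary symbol. They leave open the exact complexity of
uniqueness without such a symbol, in particular for two words. They also do not cover theories
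with unit elements, whose axioms do not preserve the number of symbols.

\end{document}
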